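# A short proof of universality for interval policies under transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a discrete time market with two assets, no short sales, and proportional transaction costs at rates at most $\lambda<1$. Iyengar (2005) proved that the uniform mixture of interval policies attains the growth rate of the best interval chosen in hindsight, under regularity conditions on the market and on that interval. We give a short elementary proof. The original analysis of portfolio paths is replaced by one inequality comparing the dollar holdings of two policies across a single trade. The proof needs none of the regularity conditions. For every sequence of non-negative price relatives, the wealth of the mixture at time $n$ is at least $\kappa^2/(en^2)$ times that of every interval policy, where $\kappa=(1-\lambda)/(1+\lambda)$.

## 1 Introduction

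A universal investment policy matches the growth rate of the best member of a class of policies without knowing the market sequence in advance. In independent identically distributed (IID) markets without costs, constant rebalancing is growth optimal (Kelly, 1956; Breiman, 1961). Cover (1991) showed that dividing the initial wealth among all constant rebalance policies is universal for that class. Blum and Kalai (1999) found a simple proof of this result, which also allows proportional costs. They shrink the set of policies towards the best one, and observe that every policy in the shrunken copy earns almost as much.

When trading is costly, it is natural to leave the portfolio alone as long as it stays in a no-trade interval. Such *interval policies* arise in the continuous time models of Taksar et al. (1988) and Davis and Norman (1990), and are $\epsilon$-optimal in two-asset IID markets (Iyengar, 2002). Iyengar (2005, Theorem 2) proved that their uniform mixture is universal. That theorem assumes that the ratio of the two price relatives is bounded above and away from zero. It also assumes that the best intervals in hindsight eventually stay away from $0$ and $1$ and have lengths bounded away from zero.

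We know of no other proof of this theorem. In related work, Akcoglu et al. (2002) give a general criterion for universality in markets without costs, Kozat and Singer (2011) compete with policies that rebalance at selected times, and Tunc and Kozat (2012) optimize threshold policies in a stochastic model.

In this paper we prove Iyengar's theorem, for the same mixture, by following the dollar holdings in each asset instead of the proportions. Suppose one investor holds at least as much of each asset as another, and their intervals are close. We show that this remains true after both have traded, up to a factor close to one (Lemma 1). Price moves preserve such an inequality exactly. It can therefore be iterated, and the averaging argument of Blum and Kalai finishes the proof.

The original proof has two stages. The first shows that the portfolio path is equicontinuous in the interval, by a case analysis that recurses backwards through the trading times. The second converts closeness of portfolios into closeness of wealth, using separate estimates for costs and for returns, with constants that must be controlled along a sequence of optimal intervals.

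The first stage could be shortened with known tools. In log-odds coordinates the portfolio is a path reflected at two barriers, and such paths are Lipschitz in the barriers (see, e.g., Ghomrasni and Łochowski, 2013). That route still needs the second stage, and its constants blow up as the interval approaches $0$ or $1$. Lemma 1 replaces both stages, and its constant depends only on the cost rates.

Our contribution is Lemma 1 and its use in place of equicontinuity. The policy is due to Iyengar, following Cover, and the averaging step is due to Blum and Kalai. One step of the lemma observes that one of the two investors must be at an end-point. Such observations appear in Iyengar's proof and are familiar from comparison principles for reflected paths (Kruk et al., 2007; Burdzy et al., 2009). Iterating an inequality between homogeneous order-preserving maps is also a standard device (Lemmens and Nussbaum, 2012). The proof of the main theorem invokes no result from these sources.

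Section 2 writes the model in terms of holdings. Section 3 proves the lemma and the theorem and draws the consequence for IID markets. Section 4 concludes.

## 2 Market model

We use the model of Iyengar (2005). In period $n$ the price of asset $i\in\{1,2\}$ is multiplied by the price relative $x_n(i)\ge 0$. The sequence $\mathbf{x}_n=(x_n(1),x_n(2))$ is otherwise arbitrary.

The *holdings* of an investor are the vector $\mathbf{h}=(h_1,h_2)\ge \mathbf{0}$ of dollar amounts in the two assets. Inequalities between vectors are componentwise. The wealth is $|\mathbf{h}|=h_1+h_2$, and for $\mathbf{h}\neq\mathbf{0}$ the *portfolio* is $b=h_1/|\mathbf{h}|$.

Trades in asset $i$ are charged at a rate $\lambda_i\in[0,1)$. Changing the holding of asset $i$ by $t$ dollars thus uses $c_i(t)=t+\lambda_i|t|$ dollars of cash, where a negative value is a receipt. Put

$$
\lambda=\max\{\lambda_1,\lambda_2\},\qquad \kappa=\frac{1-\lambda}{1+\lambda}\in(0,1].
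$$

Then

$$
(1-\lambda)(t-s)\le c_i(t)-c_i(s)\le(1+\lambda)(t-s),\qquad s\le t. \tag{1}
$$

A trade from $\mathbf{h}$ to $\mathbf{h}'$ is self-financing if

$$
c_1(h_1'-h_1)+c_2(h_2'-h_2)=0. \tag{2}
$$

For $\mathbf{h}=(b,1-b)$ and $\mathbf{h}'=(wz,w(1-z))$, this is equation (1) of Iyengar (2005).

Fix $\mathbf{h}\ne\mathbf{0}$ and a target portfolio $z\in[0,1]$, and let $\mathbf{h}'=(wz,w(1-z))$. The left side of (2) is continuous in $(\mathbf{h},z,w)$ and increases in $w$ with slope at least $1-\lambda$. It is negative at $w=0$ and non-negative at $w=|\mathbf{h}|$. Hence it has a unique root $w\in(0,|\mathbf{h}|]$, which depends continuously on $(\mathbf{h},z)$.

Interval policies are indexed by the points of the triangle

$$
\mathcal{I}=\{\boldsymbol{\alpha}=[\alpha_1,\alpha_2]:0\le\alpha_1\le\alpha_2\le1\}\subset\mathbb{R}^2.
$$

The policy $\boldsymbol{\alpha}$ makes the self-financing trade from the current portfolio $b$ to the point of $[\alpha_1,\alpha_2]$ nearest to $b$. We allow $\alpha_1=\alpha_2$, which enlarges Iyengar's class by a set of area zero.

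Let $F_\alpha(\mathbf{h})$ denote the holdings after this trade, with $F_\alpha(\mathbf{0})=\mathbf{0}$. By the preceding discussion, $F_\alpha(\mathbf{h})$ is continuous in $(\boldsymbol{\alpha},\mathbf{h})$. Two further properties follow from the definition.

(P1) $F_\alpha(t\mathbf{h})=tF_\alpha(\mathbf{h})$ for all $t\ge0$.

(P2) If the policy buys asset 1, its new portfolio is $\alpha_1$. If it sells asset 1, its new portfolio is $\alpha_2$.

For (P2), note that by (2) one asset is bought exactly when the other is sold. So buying asset 1 raises the portfolio, which the policy does only when $b<\alpha_1$. Selling is symmetric.

Every policy starts from one dollar, split equally. In each period it trades and then the prices move:

$$
\mathbf{h}^\alpha_1=(\tfrac12,\tfrac12),\qquad \mathbf{h}^\alpha_{k+1}=\mathbf{x}_k\circ F_\alpha(\mathbf{h}^\alpha_k), \tag{3}
$$

where $\circ$ is the componentwise product. The wealth $S^\alpha_n=|\mathbf{h}^\alpha_n|$ at time $n$ is a continuous function of $\boldsymbol{\alpha}$.

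The following result explains the interest of this class. We use it only in Corollary 1.

**Theorem 1 (Iyengar, 2002; see Theorem 1 in Iyengar, 2005)** *Suppose the price relatives are IID with integrable logarithms, and $\underline r\le x_n(1)/x_n(2)\le\overline r$ for constants $0<\underline r<\overline r$. Let $\gamma$ be the supremum of $\liminf_n\frac1n\mathbf{E}\log S_n^\pi$ over all non-anticipating self-financing policies $\pi$. Then for each $\epsilon>0$ there is an $\boldsymbol{\alpha}\in\mathcal{I}$ with $\lim_n\frac1n\log S_n^\alpha\ge\gamma-\epsilon$ almost surely.*

## 3 Universal investment in two asset markets

Iyengar's policy $\widehat\pi$ spreads the initial dollar uniformly over $\mathcal{I}$ and runs each interval policy in its own account. It is non-anticipating and self-financing. Its wealth, and the best wealth in hindsight, are

$$
\widehat S_n=\frac{\int_{\mathcal{I}}S_n^\theta\,d\boldsymbol{\theta}}{\int_{\mathcal{I}}d\boldsymbol{\theta}},\qquad S_n^*=\max_{\boldsymbol{\alpha}\in\mathcal{I}}S_n^\alpha. \tag{4}
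$$

To compare them we need one lemma.

**Lemma 1** *Let $\boldsymbol{\theta}=(1-\delta)\boldsymbol{\alpha}+\delta\boldsymbol{\beta}$, where $\boldsymbol{\alpha},\boldsymbol{\beta}\in\mathcal{I}$ and $0\le\delta\le1$. If $\mathbf{g}\ge\mathbf{h}\ge\mathbf{0}$, then*

$$
F_\theta(\mathbf{g})\ge\Big(1-\frac\delta\kappa\Big)F_\alpha(\mathbf{h}).
$$

**Proof:** Write $\mathbf{g}'=F_\theta(\mathbf{g})$ and $\mathbf{h}'=F_\alpha(\mathbf{h})$. Exchanging the names of the assets sends each interval $[a_1,a_2]$ to $[1-a_2,1-a_1]$, which preserves the hypothesis. So it suffices to show that the shortfall $d=h_1'-g_1'$ in asset 1 satisfies $\kappa d\le\delta h_1'$.

We may assume $d>0$. Then $\mathbf{h}$ and $\mathbf{g}$ are non-zero, so the portfolios $z^\alpha$ of $\mathbf{h}'$ and $z^\theta$ of $\mathbf{g}'$ are defined. Since $g_1\ge h_1$,

$$
g_1'-g_1\le(h_1'-h_1)-d. \tag{5}
$$

By (5) and (1), policy $\boldsymbol{\theta}$ spends at least $(1-\lambda)d$ less cash on asset 1 than $\boldsymbol{\alpha}$ does. By (2) it spends at least that much more on asset 2, so (1) gives $g_2'-g_2\ge h_2'-h_2+\kappa d$. Since $g_2\ge h_2$, we get $g_2'\ge h_2'+\kappa d$, that is,

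$$
|\mathbf{g}'|\ge|\mathbf{h}'|-(1-\kappa)d. \tag{6}
$$

Inequality (5) also shows that $\boldsymbol{\theta}$ sells asset 1 or $\boldsymbol{\alpha}$ buys it. By (P2), in the first case $z^\theta=\theta_2$ and $z^\alpha\le\alpha_2$, and in the second $z^\alpha=\alpha_1$ and $z^\theta\ge\theta_1$. As $\theta_i\ge(1-\delta)\alpha_i$, both cases give $z^\theta\ge(1-\delta)z^\alpha$. Together with (6) and $(1-\delta)z^\alpha\le 1$, this yields

$$
h_1'-d=z^\theta|\mathbf{g}'|\ge(1-\delta)z^\alpha|\mathbf{g}'|\ge(1-\delta)h_1'-(1-\kappa)d.
$$

Rearranging gives $\kappa d\le\delta h_1'$. ■

**Theorem 2** *Let $\lambda_1,\lambda_2\in[0,1)$. For every sequence of non-negative price relative vectors and every $n\ge1$,*

$$
\widehat S_n\ge\frac{\kappa^2}{e\,n^2}\,S_n^*. \tag{7}
$$

*In particular, if no $\mathbf{x}_k$ is the zero vector, then*

$$
\lim_{n\to\infty}\frac1n\log\Big(\frac{\widehat S_n}{S_n^*}\Big)=0. \tag{8}
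$$

**Remark 1** *Theorem 2 of Iyengar (2005) states that the limit inferior of the sequence in (8) is non-negative under the conditions listed in Section 1. It is therefore contained in the statement above.*

**Proof:** For $n=1$, (7) is trivial. Fix $n\ge2$ and $\boldsymbol{\alpha}\in\mathcal{I}$, and put $\delta=\kappa/n$ and $\rho=1-1/n$. The triangle $\mathcal{G}=(1-\delta)\boldsymbol{\alpha}+\delta\,\mathcal{I}$ lies in $\mathcal{I}$ by convexity, and has $\delta^2$ times its area. We claim that every $\boldsymbol{\theta}\in\mathcal{G}$ satisfies

$$
\mathbf{h}_k^\theta\ge\rho^{k-1}\mathbf{h}_k^\alpha,\qquad k\ge1. \tag{9}
$$

For $k=1$ the two sides are equal. If (9) holds for $k$, then Lemma 1 and (P1) give

$$
F_\theta(\mathbf{h}_k^\theta)\ge\rho\,F_\alpha(\rho^{k-1}\mathbf{h}_k^\alpha)=\rho^kF_\alpha(\mathbf{h}_k^\alpha).
$$

Multiplying componentwise by $\mathbf{x}_k\ge\mathbf{0}$ gives (9) for $k+1$.

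Thus $S_n^\theta\ge(1-1/n)^{n-1}S_n^\alpha\ge S_n^\alpha/e$ on $\mathcal{G}$. Restricting the integral in the numerator of (4) to $\mathcal{G}$ gives $\widehat S_n\ge\delta^2S_n^\alpha/e$. Since $\boldsymbol{\alpha}$ was arbitrary, this proves (7).

If no $\mathbf{x}_k$ is zero, the policy $[\frac12,\frac12]$ always has positive wealth, so $S_n^*>0$. Then (8) follows from (7) and $\widehat S_n\le S_n^*$. ■

The next three remarks compare the scope of the two proofs.

**Remark 2** *The bound (7) also contains Corollary 1 of Iyengar (2005). For a fixed $\boldsymbol{\alpha}\subset(0,1)$ and large $n$, that result gives $\widehat S_n/S_n^\alpha\ge e^{-c}/(n+1)^2$, where*

$$
c=\frac{2m\lambda}{1-\lambda}+\max\Big\{\frac m{\alpha_1},\frac m{1-\alpha_2}\Big\}
$$

*and $m>1$ depends on $\boldsymbol{\alpha}$ and on the bounds for the price relatives. Since $\alpha_1+(1-\alpha_2)\le1$, the maximum is at least $2$. Hence $c\ge1+1/\kappa$, and $e^{-c}\le\kappa^2/e$ because $e^y\ge y^2$ for $y>0$.*

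**Remark 3** *The proof applies to any common initial holdings and to asymmetric costs. If sales are charged at rates at most $\lambda^-<1$ and purchases at rates at most $\lambda^+$, replace $1-\lambda$ by $1-\lambda^-$ and $1+\lambda$ by $1+\lambda^+$ throughout. Then (7) holds with $\kappa=(1-\lambda^-)/(1+\lambda^+)$.*

**Remark 4** *Theorem 2 covers intervals at which the portfolio paths are not equicontinuous. Take $\boldsymbol{\alpha}=[0,1]$ and $\boldsymbol{\theta}=[\delta,1]$ with any $0<\delta<1$. Let asset 2 have a constant price, and let asset 1 halve $2N$ times and then double $N$ times. The final odds $b/(1-b)$ equal $2^{-N}$ under $\boldsymbol{\alpha}$ and are at least $2^N\delta$ under $\boldsymbol{\theta}$. The distance between the two portfolios tends to $1$ as $N\to\infty$, yet Lemma 1 applies to this pair.*

As in Iyengar (2005, Corollary 2), growth optimality in IID markets with an unknown distribution follows.

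**Corollary 1** *Under the hypotheses of Theorem 1,*

$$
\liminf_{n\to\infty}\frac1n\log\widehat S_n\ge\gamma\quad\text{almost surely.}
$$

**Proof:** For each integer $j\ge1$, Theorem 1 supplies an interval policy whose growth rate is almost surely at least $\gamma-1/j$. By (7), the same lower bound holds almost surely for $\liminf_n\frac1n\log\widehat S_n$. Intersect these countably many events. ■

## 4 Conclusion

The universality of the mixture of interval policies in two-asset markets follows from a comparison of holdings across one trade. Prices enter only as non-negative multipliers of both sides of (9), which is why they need not be bounded. The shrunken triangle always lies inside $\mathcal{I}$, which is why the position of the best interval does not matter.

We have not determined whether the order $n^{-2}$ in (7) is the best possible for $\widehat\pi$. Nor do we settle the problem, raised by Iyengar (2005), of universality for no-trade regions with three or more assets. Our use of two assets is confined to Lemma 1 and the property (P2) behind it. There, cash not spent on one asset must be spent on the other, and the direction of a trade determines the boundary point at which it ends.

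## References

Akcoglu, K., Drineas, P., and Kao, M.-Y. (2002). Fast universalization of investment strategies with provably good relative returns. arXiv:cs/0204019.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205. Preliminary version in *Proc. 10th COLT* (1997), pages 309–313.

Breiman, L. (1961). Optimal gambling systems for favorable games. In *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, volume 1. Univ. California Press.

Burdzy, K., Kang, W., and Ramanan, K. (2009). The Skorokhod problem in a time-dependent interval. *Stochastic Process. Appl.*, 119. arXiv:0712.2863.

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, 1(1):1–29.

Davis, M. H. A. and Norman, A. R. (1990). Portfolio selection with transaction costs. *Math. Oper. Res.*, 15(4):676–713.

Ghomrasni, R. and Łochowski, R. (2013). The play operator, the truncated variation and the generalisation of the Jordan decomposition. arXiv:1311.6405.

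Iyengar, G. (2002). Growth optimal investment in discrete time markets with costs. Manuscript, as cited in Iyengar (2005).

Iyengar, G. (2005). Universal investment in markets with transaction costs. *Mathematical Finance*, 15(2):359–371. Statement and equation numbers refer to the manuscript of February 10, 2004.

Kelly, J. L. (1956). A new interpretation of information rate. *Bell Syst. Tech. J.*, 35:917–926.

Kozat, S. S. and Singer, A. C. (2011). Universal semiconstant rebalanced portfolios. *Mathematical Finance*, 21(2).

Kruk, L., Lehoczky, J., Ramanan, K., and Shreve, S. (2007). An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.*, 35(5). arXiv:0710.2977.

Lemmens, B. and Nussbaum, R. (2012). *Nonlinear Perron–Frobenius Theory*. Cambridge University Press.

Taksar, M., Klass, M. J., and Assaf, D. (1988). A diffusion model for optimal portfolio selection in the presence of brokerage fees. *Math. Oper. Res.*, 13(2):277–294.

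Tunc, S. and Kozat, S. S. (2012). Optimal investment under transaction costs: a threshold rebalanced portfolio approach. arXiv:1203.4156.
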